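# Sharp Lower Bounds for the $k$th Hitting Time of Threshold Exceedances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent observations from a continuous distribution need $k/s$ steps on average to exceed their $(1-s)$-quantile $k$ times. We determine how much dependence can shorten this time over a range of thresholds. For every stationary sequence, every $k\ge1$ and every $0<\rho\le1/2$, there is an $s\in[\rho,2\rho]$ at which the mean $k$th hitting time is at least $k/(4s\ln^22)=0.5203\ldots\,k/s$. No mixing condition is needed. For each $k$ the constant is attained as $s\to0$ by a function of an iid sequence, and the ratio $2$ of the range cannot be reduced. The bound extends to increasing concave functions of the hitting time. It extends to tail probabilities if and only if $k=1$.

**Keywords:** first hitting time; $k$th hitting time; exceedance over threshold; stationary sequence; stick breaking; lower bound.

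## 1 Introduction

Consider a stationary sequence $\{X_n\}_{n\ge1}$ whose terms have distribution function $F$, and write $M_n=\max\{X_1,\dots,X_n\}$. As thresholds we use the quantiles $x_s=\inf\{x:F(x)\ge1-s\}$, $0<s\le1$. Thus $P\{X_1>x_s\}\le s$, with equality if $F$ is continuous. The $k$th hitting time of a threshold $u$ is
$$T^{(k)}(u)=\min\Big\{n:\sum_{i=1}^n\mathbf 1\{X_i>u\}=k\Big\},\qquad\min\emptyset=\infty .$$

Markovich (2017) studies these times for mixing sequences with extremal index $\theta\in(0,1]$ and gives geometric approximations for them. The mean first hitting time in that work is approximately $1/(\theta s)$, and it is computed exactly for ARMAX and moving maxima processes. The motivation is network sampling, where $X_n$ is the degree of the $n$th visited node. Samplers are to be ranked by the mean and the quantiles of the time needed to meet one, or $k$, large nodes.

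Since $\theta\le1$, the value $1/(\theta s)$ never improves on independent sampling. We ask how small the hitting times can become when every assumption except stationarity is dropped.

For a single threshold the answer is elementary. Markov's inequality for the number of exceedances gives
$$P\{sT^{(k)}(x_s)>k\tau\}\ge1-\tau,\qquad s\,ET^{(k)}(x_s)\ge k/2. \tag{1}$$
A periodic sequence with $k$ consecutive exceedances in each long period nearly attains both bounds. For $k=1$, Kupsa and Lacroix (2005) show that the uniform law in (1) is a limit of hitting time laws along suitable sets in every aperiodic ergodic system. Without stationarity, the maximally dependent sequences of Lai and Robbins (1978) attain the union bound for $M_n$ at all thresholds at once.

A stationary sequence cannot do this, because its exceedance sets at different thresholds are nested. Put $c=1/(2\ln2)$. Our main result, Theorem 4, implies that
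$$\sup_{\rho\le s\le2\rho}s\,ET^{(k)}(x_s)\ \ge\ c^2k=0.5203\ldots\,k\qquad(k\ge1,\ 0<\rho\le1/2). \tag{2}$$
Both the constant $c^2$ and the ratio $2$ are best possible for every $k$. So the largest gain over independent sampling that can be kept up over such a range is the factor $4\ln^22=1.9218\ldots$, whatever the number of large nodes sought.

The closest earlier work concerns sequences of points on a circle of unit length. De Bruijn and Erdős (1949) proved that $n$ times the longest gap between the first $n$ points has upper limit at least $1/\ln2$, with equality for $\log_2(2n-1)\bmod1$. Ramshaw (1978) showed that this sequence is optimal for a wide class of measures of unevenness; see also Brethouwer et al. (2026). Our bound for $k=1$ is a stationary, finite-range counterpart of these results, and its extremal law comes from the same sequence.

The main contribution is the case $k\ge2$. Sums of $k$ consecutive gaps have been studied through their largest and smallest values (de Bruijn and Erdős, 1949; Clément and Steinerberger, 2025; Korsky, 2026). Measured in that way, the cost of nesting vanishes as $k$ grows: Clément and Steinerberger keep all such sums within a factor $1+O(\ln k/k)$ of each other. It also vanishes for each single tail probability in (1), as we show in Section 4.4. By (2), the cost for the mean does not decrease at all. The proof rests on a random rounding lemma which replaces groups of $k$ exceedances by single points and preserves nesting.

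Section 2 treats the first hitting time and Section 3 the $k$th. Section 4 contains the examples that establish sharpness, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Distribution of the first hitting time

We average over a range of thresholds on the logarithmic scale:
$$\langle f(s)\rangle_\rho=\frac1{\ln2}\int_\rho^{2\rho}f(s)\frac{ds}s .$$

**Definition 1.** Let $W=c\,2^VU$, where $U$ and $V$ are independent and uniform on $(0,1)$.

Direct integration gives $EW=c^2$ and
$$H(\tau):=P\{W>\tau\}=\begin{cases}1-\tau,&0\le\tau\le c,\\ \tau-\log_2(e\tau\ln2),&c\le\tau\le2c,\\ 0,&\tau\ge2c.\end{cases}\tag{3}$$
We also put $\Delta(\tau)=\max\{0,\min(\tau,2c-\tau)\}$.

For a finite set $S\subset(0,\ell)$ and $t\in(0,\ell)$, let $d_k(t,S)$ be the distance from $t$ to the $k$th point of $S$ to the right of $t$. If there is no such point, let $d_k(t,S)=\ell-t$. The first lemma is deterministic.

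**Lemma 1.** *Let $\rho,\ell>0$, and let $Q_s$, $\rho\le s\le2\rho$, be finite subsets of $(0,\ell)$ that increase with $s$. Put $\nu=\langle(|Q_s|+1)/(s\ell)\rangle_\rho$. Then for every $\tau>0$*
$$\Big\langle\frac1\ell\int_0^\ell\mathbf 1\{s\,d_1(t,Q_s)>\tau\}\,dt\Big\rangle_\rho\ge H(\tau)-\Delta(\tau)(\nu-1).\tag{4}$$

**Theorem 2.** *For every stationary sequence, $0<\rho\le1/2$ and $\tau>0$,*
$$\big\langle P\{sT^{(1)}(x_s)>\tau\}\big\rangle_\rho\ge H(\tau).\tag{5}$$

**Remark 1.** If $\tau/n<s\le\tau/(n-1)$, then
$$P\{sT^{(1)}(x_s)>\tau\}=P\{M_{n-1}\le x_s\}\le P\{M_n\le x_{\tau/n}\}+\tau/n .$$
Hence $\limsup_nP\{M_n\le x_{\tau/n}\}\ge H(\tau)$. Since $H(1)=0.0860\ldots$, a stationary sequence with continuous $F$ cannot be maximally dependent, even asymptotically.

## 3 Expectation of the $k$th hitting time

At one threshold, the $k$th hitting time can be compared with a first hitting time by keeping every $k$th exceedance. The thinned sets for different thresholds are not nested, so Lemma 1 does not apply to them. The next lemma provides nested sets of at most the same size. They need not meet every interval that contains $k$ exceedances, but on average they are reached at least as quickly.

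**Lemma 3.** *Let $k\ge1$, and let $S_1\subset\dots\subset S_m$ be finite subsets of $(0,\ell)$. There are random sets $Q_1\subset\dots\subset Q_m\subset S_m$ such that $|Q_j|\le|S_j|/k$ and*
$$E\int_0^\ell\min\{d_1(t,Q_j),h\}\,dt\le\int_0^\ell\min\{d_k(t,S_j),h\}\,dt\tag{6}$$
*for all $j$ and all $h>0$.*

**Theorem 4.** *Let $\{X_n\}$ be any stationary sequence, $k\ge1$ and $0<\rho\le1/2$. Let $\psi$ be continuous, nondecreasing and concave on $[0,\infty)$, with $\psi(\infty)$ defined as the limit. Then*
$$\Big\langle E\,\psi\Big(\frac{s\,T^{(k)}(x_s)}k\Big)\Big\rangle_\rho\ge E\psi(W).\tag{7}$$
*In particular, $ET^{(k)}(x_s)\ge c^2k/s$ for some $s\in[\rho,2\rho]$.*

**Remark 2.** The theorem allows a discrete $F$, such as a degree distribution. It also bounds the time to meet $k$ distinct large nodes, since that time is at least $T^{(k)}$. The choices $\psi(x)=x^p$, $0<p\le1$, and $\psi(x)=1-e^{-px}$, $p>0$, give bounds for moments and for the Laplace transform.

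## 4 Examples

All sequences in this section are stationary and have continuous marginal distributions.

### 4.1 Nested lattice process

Let $V,\zeta_0$ be uniform on $(0,1)$ and let $\epsilon_0,\epsilon_1,\dots$ be uniform on $\{0,1\}$, all independent. Put
$$L=2^V,\qquad\zeta_j=\zeta_0+\sum_{i<j}\epsilon_i2^i,\qquad\Lambda_j=L(\zeta_j+2^j\mathbb Z),\quad j\ge0 .$$
Then $\Lambda_0\supset\Lambda_1\supset\cdots$, and the intersection is almost surely empty. Doubling from a log-uniform initial scale is a familiar device in search theory (Beck and Newman, 1970).

Give the points of $\Lambda_j\setminus\Lambda_{j+1}$ the height $2^jL$. The interval $(n-1,n]$ contains at most one point of $\Lambda_0$. Let $A_n$ be its height, or an independent uniform variable on $(0,1)$ if there is no such point. For $\lambda\ge1$ and an independent $\zeta$, uniform on $(0,1)$, define
$$X_n=A_{\lceil\zeta+n/\lambda\rceil}.\tag{8}$$

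**Proposition 5.** *Let $\lambda\ge k$. For the process (8), $sT^{(k)}(x_s)\to\lambda W$ as $s\to0$, in distribution and with all moments.*

For $\lambda=k$ the exceedances come in clusters of size $k$, and (7) becomes an equality as $\rho\to0$ for every admissible $\psi$. The same holds for (5) when $\lambda=k=1$.

### 4.2 Function of an iid sequence

The process (8) is not ergodic. Requiring ergodicity does not improve the bounds.

**Proposition 6.** *For every $\lambda\ge k$ there is a sequence $X_n'=f(\xi_n,\xi_{n-1},\dots)$, with iid $\xi_n$, for which the conclusion of Proposition 5 holds.*

With Theorem 4, this shows that the finite limits of $s\,ET^{(k)}(x_s)$ as $s\to0$ form exactly the interval $[c^2k,\infty)$. This is true both for stationary sequences and for ergodic ones.

### 4.3 Shorter ranges of thresholds

**Proposition 7.** *Let $k\ge1$ and $1<r<2$. There are a stationary sequence, a number $\delta>0$ and arbitrarily small $\rho$ such that $s\,ET^{(k)}(x_s)\le(c^2-\delta)k$ for all $s\in[\rho,r\rho]$.*

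### 4.4 Tail probabilities for $k\ge2$

**Proposition 8.** *(a) There is a stationary sequence such that, for all small $s$ and all $k\ge2$,*
$$sT^{(k)}(x_s)\le\tfrac74ck+s\quad\text{almost surely.}$$
*(b) For every $k\ge1$ and $0<\tau\le1$ there is a stationary sequence such that, for all small $s$,*
$$P\{sT^{(k)}(x_s)>k\tau\}=1-\frac{\tau k}{k+3\sqrt k+2}.$$

Since $H>0$ on $(7c/4,2c)$, part (a) shows that concavity cannot be dropped from Theorem 4 for any $k\ge2$. Part (b) shows that each tail bound in (1) becomes sharp as $k\to\infty$, even at all high thresholds simultaneously. Hence, for large $k$, (2) cannot be obtained by integrating universal bounds for tail probabilities.

**Remark 3.** For $k\ge2$, no stationary sequence is asymptotically fastest at every quantile. Comparison with Propositions 5 and 8(a) would give, for such a sequence,
$$\limsup_{s\to0}P\{sT^{(k)}(x_s)>k\tau\}\le H(\tau)\mathbf 1\{\tau\le7c/4\}\quad\text{for all }\tau>0.$$
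By Fatou's lemma this contradicts (7) with $\psi(x)=\min(x,2c)$.

## 5 Conclusions

Over a range of exceedance probabilities of ratio two, a stationary sampler can reduce the mean $k$th hitting time of independent sampling by at most the factor $4\ln^22$. The factor is the same for all $k$, and ergodic sequences attain it in the limit. For $k=1$ one limit law is optimal for the mean and for all quantiles. For $k\ge2$ these two criteria for ranking samplers have no common optimum. The best bound for an individual tail probability at a fixed $k\ge2$ is not determined here.

## 6 Appendix

### 6.1 Proof of Lemma 1

Measure lengths in units of $\tau/\rho$, so that the interval has length $\ell'=\ell\rho/\tau$, and put $v=\rho/s$. As $v$ decreases from $1$ to $1/2$, points are inserted one at a time, at moments $1\ge v_1\ge\dots\ge v_m\ge1/2$. The points of $Q_\rho$ are inserted at $v=1$, and ties are ordered arbitrarily.

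At moment $v$ the interval is cut into $n(v)$ pieces of lengths $y_i(v)$. The set where $s\,d_1(t,Q_s)\le\tau$ then has measure $\sum_i\min\{y_i(v),v\}$.

Let $0\le a\le1$ and $b=(1+a)/2$. We shall prove
$$\int_{1/2}^1\sum_i\min\Big\{\frac{y_i(v)}v,1\Big\}dv-a\int_{1/2}^1n(v)\,dv\le\ell'\ln\frac1b.\tag{9}$$
After division by $\ell'\ln2$, this says that the left side of (4) is at least $1-\log_2(1/b)-a\tau\nu$. For $a=\Delta(\tau)/\tau$ we have $1-\log_2(1/b)-a\tau=H(\tau)$ in each of the three ranges in (3). So (9) implies (4).

Call an insertion *early* if $v_j\ge1/(2b)$, and *late* otherwise. Call the pieces present after all early insertions *blocks*. Let $\beta_B\in[1/(2b),1]$ be the moment at which block $B$ was created, the whole interval being created at moment $1$.

An insertion at $v_j$ removes one piece, with creation moment at most $1$, and adds two pieces with creation moment $v_j$. By induction,
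$$\sum_B\beta_B\ge1+\sum_{j\text{ early}}(2v_j-1).$$
Let $R_B$ be the sum of $v_j-1/2$ over the late insertions in $B$. Then
$$\int_{1/2}^1n(v)\,dv=\frac12+\sum_j\Big(v_j-\frac12\Big)\le\sum_B\Big(\frac{\beta_B}2+R_B\Big).\tag{10}$$

Let $w_B$ be the largest moment of a late insertion in $B$, or $1/2$ if there is none. Then $R_B\ge w_B-1/2$ and $2bw_B\le1$, and hence $w_B\le2bw_B\beta_B\le\beta_B$. Put
$$I_B=[1/2,w_B]\cup[2bw_B\beta_B,\beta_B].$$
For $v<\beta_B$ the block $B$ is a union of pieces. Denote their number by $n_B(v)$. We have
$$\int_{I_B}\frac{dv}v=\ln\frac1b,\qquad\int_{I_B}n_B(v)\,dv=\Big(w_B-\frac12\Big)+R_B+\beta_B(1-2bw_B).\tag{11}$$

In (9), bound the minimum by $y_i(v)/v$ if the piece lies in a block $B$ with $v\in I_B$, and by $1$ otherwise. The lengths of the blocks add up to $\ell'$, so the left side of (9) is at most
$$\ell'\ln\frac1b+(1-a)\int_{1/2}^1n(v)\,dv-\sum_B\int_{I_B}n_B(v)\,dv .$$
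By (10), (11) and $(1-a)/2=1-b$, the last two terms together are at most
$$\sum_B\Big[(2b\beta_B-1)\Big(w_B-\frac12\Big)-aR_B\Big].$$
Each summand is nonpositive, because $2b\beta_B-1\le a$ and $0\le w_B-1/2\le R_B$. This proves (9). ∎

### 6.2 Proof of Theorem 2

For an integer $N$, take $\ell=N$ and $S_s=\{1\le n<N:X_n>x_s\}$. We record two facts for general $k$.

If $t\in[i,i+1)$, then $d_k(t,S_s)$ is at most the $k$th hitting time of $x_s$ by $X_{i+1},X_{i+2},\dots$. By stationarity,
$$P\{d_k(t,S_s)>x\}\le P\{T^{(k)}(x_s)>x\}\quad\text{for all }x.\tag{12}$$
Also $E|S_s|\le sN$, so
$$\nu_k:=\Big\langle\frac{|S_s|+k}{sN}\Big\rangle_\rho\quad\text{satisfies}\quad E\nu_k\le1+\frac k{\rho N}.\tag{13}$$

Apply Lemma 1 with $Q_s=S_s$ and take expectations. By (12) and (13), the left side of (5) is at least $H(\tau)-\Delta(\tau)/(\rho N)$. Now let $N\to\infty$. ∎

### 6.3 Proof of Lemma 3

Let $\mathcal J$ be a finite family of closed subintervals of $[0,\ell]$, where single points count as intervals. Let $\pi(\mathcal J)$ be the largest number of pairwise disjoint members. Put $g_{\mathcal J}(t,t')=1$ if $t<t'$ and $(t,t')$ contains a member of $\mathcal J$, and $g_{\mathcal J}(t,t')=0$ otherwise. Define
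$$G_h(\mathcal J)=\int_0^\ell\!\!\int_0^\ell g_{\mathcal J}(t,t')\,\mathbf 1\{t'-t<h\}\,dt\,dt' .$$
A finite set is regarded as a family of one-point intervals.

*Claim.* For any such families $\mathcal J_1\subset\dots\subset\mathcal J_m$ there are random sets $Q_1\subset\dots\subset Q_m\subset(0,\ell)$, consisting of endpoints of members of $\mathcal J_m$, such that
$$|Q_j|\le\pi(\mathcal J_j),\qquad EG_h(Q_j)\ge G_h(\mathcal J_j)\quad\text{for all }j\text{ and }h.$$

To deduce the lemma, let $\mathcal J_j$ consist of the intervals with endpoints in $S_j$ that contain at least $k$ points of $S_j$. These families increase with $j$, and $\pi(\mathcal J_j)\le|S_j|/k$. Let $C_h$ be the area of $\{0<t<t'<\ell,\ t'-t<h\}$. The right side of (6) equals $C_h-G_h(\mathcal J_j)$ and the left side equals $C_h-EG_h(Q_j)$. So the claim gives (6).

We prove the claim by induction on $m$, with nothing to prove for $m=0$. First discard all intervals that contain $0$ or $\ell$. This keeps the families nested, leaves $G_h$ unchanged and does not increase $\pi$.

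*The largest family.* Select the smallest right endpoint in $\mathcal J_m$, set aside all intervals containing it, and repeat with the rest. This gives points $p_1<\dots<p_q$ such that every member of $\mathcal J_m$ contains one of them. The intervals whose endpoints were selected are pairwise disjoint, so $q\le\pi(\mathcal J_m)$. Put $Q_m=\{p_1,\dots,p_q\}$. Then $g_{Q_m}\ge g_{\mathcal J_m}$, which settles $j=m$.

*Rounding the other families.* Put $p_0=0$ and $p_{q+1}=\ell$. For $0\le i\le q$, choose $\eta_i$ uniformly in $K_i=(p_i,p_{i+1})$, independently. With $\eta_{-1}=-\infty$ and $\eta_{q+1}=\infty$, define
$$\varphi(x)=p_i\quad\text{for }\eta_{i-1}\le x<\eta_i,\qquad0\le i\le q+1.$$
For $j<m$ let $\mathcal J_j'=\{[\varphi(x),\varphi(y)]:[x,y]\in\mathcal J_j\}$. These families are nested. Since $\varphi$ is nondecreasing, intersecting intervals have intersecting images. Hence $\pi(\mathcal J_j')\le\pi(\mathcal J_j)$.

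We show that
$$EG_h(\mathcal J_j')\ge G_h(\mathcal J_j)\tag{14}$$
by comparing the integrals over each rectangle $K_i\times K_{i'}$. If $i\ge i'$, then $g_{\mathcal J_j}=0$ on the rectangle, because every member of $\mathcal J_j$ contains a point of $Q_m$.

Let $i<i'$, $t\in K_i$ and $t'\in K_{i'}$. Then $\varphi(x)>t$ if and only if $x\ge\eta_i$, and $\varphi(y)<t'$ if and only if $y<\eta_{i'}$. Therefore
$$g_{\mathcal J_j'}(t,t')=g_{\mathcal J_j}(\eta_i,\eta_{i'})\quad\text{almost surely.}$$
So $Eg_{\mathcal J_j'}(t,t')$ equals the average $\bar g$ of $g_{\mathcal J_j}$ over the rectangle.

The function $g_{\mathcal J_j}$ is nonincreasing in $t$ and nondecreasing in $t'$. The function $\mathbf 1\{t'-t<h\}$ has the opposite monotonicity in both variables. Two such functions are nonpositively correlated under a product measure. This is the inequality of Harris (1960), which here amounts to applying Chebyshev's integral inequality in each variable. Thus
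$$\iint_{K_i\times K_{i'}}g_{\mathcal J_j}\mathbf 1\{t'-t<h\}\le\bar g\iint_{K_i\times K_{i'}}\mathbf 1\{t'-t<h\},$$
and (14) follows.

*Induction.* The rounded families have finitely many possible values. For each value, apply the induction hypothesis to $\mathcal J_1'\subset\dots\subset\mathcal J_{m-1}'$. All their endpoints in $(0,\ell)$ belong to $Q_m$, so the resulting sets satisfy $Q_1\subset\dots\subset Q_{m-1}\subset Q_m$. Moreover $|Q_j|\le\pi(\mathcal J_j')\le\pi(\mathcal J_j)$, and $EG_h(Q_j)\ge EG_h(\mathcal J_j')\ge G_h(\mathcal J_j)$ by (14). ∎

### 6.4 Proof of Theorem 4

Fix a realization of the sets $S_s$, $\rho\le s\le2\rho$, from Section 6.2. They take finitely many values. Lemma 3 gives nested random sets $Q_s$ with $|Q_s|\le|S_s|/k$.

Apply Lemma 1 to these sets, indexed by $s/k\in[\rho/k,2\rho/k]$. The corresponding $\nu$ is at most $\nu_k$. Integrating (4) over $0<\tau<h$ gives
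$$\Big\langle\frac1N\int_0^N\min\Big\{\frac{s\,d_1(t,Q_s)}k,h\Big\}dt\Big\rangle_\rho\ge E\min(W,h)-(\nu_k-1)\int_0^h\Delta(\tau)\,d\tau .$$
Average over the random choice of the $Q_s$. By (6), with $kh/s$ in place of $h$, the inequality remains true when $d_1(t,Q_s)$ is replaced by $d_k(t,S_s)$.

Now take the expectation over $\{X_n\}$, use (12) and (13), and let $N\to\infty$. This proves (7) for $\psi(x)=\min(x,h)$.

For a general $\psi$, the function $\psi-\psi(0)$ is an increasing limit of nonnegative linear combinations of these functions, obtained by piecewise linear interpolation. Monotone convergence gives (7). The last assertion is the case $\psi(x)=x$. ∎

### 6.5 Proof of Proposition 5

Given $L$, the set $\Lambda_j$ is a uniformly shifted lattice of spacing $2^jL$, and $\Lambda_i=\Lambda_j+2^iL\mathbb Z$ for $i<j$. So the joint law of the lattices is translation invariant, and $\{A_n\}$ is stationary. The process (8) is stationary because $\zeta+1/\lambda$ is uniform modulo one. The marginal law has no atoms since $L$ has none.

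Let $u\ge1$. There is exactly one $j\ge0$ with $D:=2^jL\in(u,2u]$, and $\log_2(D/u)$ is uniform on $(0,1]$. The points of height above $u$ are those of $\Lambda_j$. Hence
$$s=P\{A_1>u\}=E(1/D)=c/u,\qquad T_A=\lceil UD\rceil,\tag{15}$$
where $T_A$ is the first hitting time of $u$ by $\{A_n\}$, and $U$ is uniform and independent of $D$. The variable $sUD$ has the law of $W$.

In (8), the value $A_i$ occupies the integers in $(\lambda(i-1-\zeta),\lambda(i-\zeta)]$. There are at least $k$ of them. They are positive for $i\ge2$ and negative for $i\le0$. Therefore
$$\lambda(T_A-2)\le T^{(k)}(u)\le\lambda T_A\ \text{ if }T_A\ge2,\qquad T^{(k)}(u)\le\lambda(2u+2)\ \text{ always}.\tag{16}$$
Since $P\{T_A=1\}=s$, the variables $sT^{(k)}(x_s)$ converge in law to $\lambda W$. They are uniformly bounded for $s\le c$, so all moments converge. ∎

### 6.6 Proof of Proposition 6

Let $Y_n=1-F(X_n)$ for the process (8). These variables are uniform, and $Y_n=c/X_n$ when $X_n\ge1$. The points with heights in $(u,2u]$ form a lattice of spacing at most $4u$. Taking $u=c/y$ and using $c<1$, we obtain:

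(R) For all small $y$, any $\lceil4\lambda/y\rceil$ consecutive indices include at least $k$ with $Y_n\in[y/2,y)$.

We use independent copies of $\{Y_n\}$ for different bands of values. The boundaries of the bands are random, so that a given threshold is rarely near one.

*Construction.* Put $b_j=e^{-j^2}$. For each $j\ge0$ there is an independent *layer*, which restarts at every $n\in\mathbb Z$ independently with probability $b_{j+2}$. At a restart it draws a new copy of $(Y_0,Y_1,\dots)$, to be read one term per step. It also draws an independent cut level, whose logarithm is uniform on $[\ln b_j,\ln b_{j-1}]$. For $j=0$ the cut level is always $1$.

Let $Y_n^j$ and $\sigma_j(n)$ be the term read and the cut level in force at time $n$. The bands $[\sigma_{j+1}(n),\sigma_j(n))$, $j\ge0$, partition $(0,1)$. Call $Y_n^j$ *active* if it lies in band $j$. Almost surely only finitely many values are active at each time.

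Let $Z_n$ be the least active value. If there is none, let $Z_n$ be an independent uniform variable on $(1,2)$. Put $X_n'=-Z_n$. This is a fixed function of the iid draws made at times $n,n-1,\dots$.

Given all restart times and cut levels, the $Y_n^j$, $j\ge0$, are independent and uniform. So $Z_n$ has no atoms, and
$$1-e^{-z}\le s:=P\{Z_n<z\}\le z,\qquad0<z\le1.$$
Thus $s/z\to1$ as $z\to0$, and it suffices to study the $k$th positive time $T'$ at which $Z_n<z$.

*Convergence in law.* Let $b_j<z\le b_{j-1}$ with $j$ large. Fix $M>0$ and consider the window $1\le n\le m=\lceil M/z\rceil$. Call a window *quiet* if no layer of index at least $j-1$ restarts in it. The window fails to be quiet with probability at most $2mb_{j+1}$, which tends to $0$ as $z\to0$.

Define $J\in\{j-1,j\}$ by $\sigma_{J+1}(1)<z\le\sigma_J(1)$. For fixed $0<\varepsilon<1$,
$$P\{\sigma_{J+1}(1)>\varepsilon z\}\le\frac{2\ln(1/\varepsilon)}{2j-1}\to0 .$$
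Condition on restart times and cut levels for which the window is quiet and $\sigma_{J+1}(1)\le\varepsilon z$. Then $(Y_n^J)_{n\le m}$ has the law of $(Y_n)_{n\le m}$. The sets $\{n\le m:Z_n<z\}$ and $\{n\le m:Y_n^J<z\}$ coincide unless some $Z_n$ or $Y_n^J$ in the window is below $\varepsilon z$. This has conditional probability at most $2m\varepsilon z\le2(M+1)\varepsilon$. Since $\varepsilon$ and $M$ are arbitrary, Proposition 5 gives $zT'\to\lambda W$ in law.

*Convergence of moments.* For large $j$, only $\sigma_j$ and $\sigma_{j+1}$ can lie in $[z/8,z)$. So throughout a quiet window, one of the intervals $[z/8,z/4)$, $[z/4,z/2)$, $[z/2,z)$ lies in the band of a single layer, of index at least $j-1$. By (R), a quiet window of length $m=\lceil16\lambda/z\rceil$ contains at least $k$ indices with $Z_n<z$.

Disjoint windows of this length are quiet independently, each with probability at least $1/2$ when $z$ is small. Hence $P\{T'>qm\}\le2^{-q}$ for all integers $q\ge1$. Every power of $zT'$ is therefore uniformly integrable. ∎

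### 6.7 Proof of Proposition 7

Put $\gamma=2/r$. Let $L'=\sqrt\gamma$ if $L\le\gamma$, and $L'=L$ otherwise. Build the lattices of Section 4.1 with $L'$ in place of $L$, but keep the heights $2^jL$. Take $\lambda=k$ in (8).

The conditional geometric mean of $L$ given $L\le\gamma$ is $\sqrt\gamma$. By the strict form of Jensen's inequality,
$$\delta_1=E(1/L-1/L')>0,\qquad\delta_2=E(L-L')>0 .$$

Let $2^j\gamma\le u\le2^{j+1}$. On $\{L\le\gamma\}$, the points of height above $u$ now have spacing $2^{j+1}L'\le2u$ instead of $2^{j+1}L$. On the complement nothing changes. As in (15),
$$s=P\{A_1>u\}=\frac cu-\frac{\delta_1}{2^{j+1}},\qquad ET_A\le cu-2^j\delta_2+1 .$$
As $u$ runs over its range, $s$ covers an interval whose endpoints have ratio at least $2/\gamma=r$. The bounds (16) still hold, so
$$\frac{s\,ET^{(k)}(x_s)}k\le s\,ET_A+s^2(2u+2)\le c^2-\frac{c\delta_2}2+O(2^{-j}).$$
Take $\delta=c\delta_2/4$ and $j$ large. ∎

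### 6.8 Proof of Proposition 8

(a) The set $\Lambda_j\setminus\Lambda_{j+1}$ is the disjoint union of $\Lambda_{j+2}+2^jL$ and $\Lambda_{j+2}-2^jL$. For every $j$, multiply the heights in the first of these sets by $4/3$. Let $X_n$ be the resulting version of $A_n$.

Let $u\ge2$ and $D=2^jL\in(u,2u]$. If $D\le3u/2$, the points of height above $u$ form a lattice of spacing $D$. If $D>3u/2$, their gaps repeat the pattern $D/2,D/2,D$.

In the second case any two consecutive gaps, and any three, have average at most $3D/4\le3u/2$. Every $k\ge2$ is a sum of twos and threes. So in both cases $k$ consecutive gaps add up to at most $3ku/2$, and $T^{(k)}(u)\le3ku/2+1$. Finally,
$$s=P\{X_1>u\}=\frac1{\ln2}\Big(\int_u^{3u/2}\frac{dx}{x^2}+\frac32\int_{3u/2}^{2u}\frac{dx}{x^2}\Big)=\frac{7c}{6u},$$
which gives the assertion.

(b) Let $\{U_n\}$ be the stationary van der Corput sequence. Here $U_0$ is uniform, and $U_{n+1}$ is obtained from $U_n$ by adding one to the first binary digit and carrying to the right. Each dyadic interval of length $2^{-j}$ is visited exactly once in any $2^j$ consecutive steps.

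Put $m=\lceil\sqrt k\rceil$ and $K=k+3\sqrt k+2$. For $0<y\le1$, choose $j\ge0$ with $m\le2^jy<2m$, and put $q=\lfloor2^jy\rfloor$. The time $T$ of the $k$th visit to $[0,y)$ is at most $2^j\lceil k/q\rceil$. Hence
$$yT\le(q+1)(k/q+1)\le k+k/m+2m\le K .$$

Toss one independent coin with success probability $p=k\tau/K$. On success let $X_n=2-U_n$ for all $n$, and otherwise let $X_n=1-U_n$ for all $n$. Let $s<p$. On success the exceedances of $x_s$ are the visits to $[0,s/p)$, so $sT^{(k)}(x_s)\le pK=k\tau$. On failure there are no exceedances. Thus $P\{sT^{(k)}(x_s)>k\tau\}=1-p$. ∎
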